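# SamDepth Revisited: A Short Proof of a Corrected Variance Bound for Sampled L1-Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** SamDepth estimates the L1-depth of a point in a data set of size $n$ and dimension $d$ from the mean cosine $Z$ over a sample of $t$ points. The main theorem of Pham (ECML PKDD 2018) asserts that, on data without obtuse angles, $\mathbf{Var}[Z]\le(\sigma^2+\mu^2)\big(\frac1{t-1}-\frac1{n-2}\big)$, where $\mu$ and $\sigma^2$ are the mean and variance of the cosines. This statement is false, so it cannot be proved at full strength. We give a counterexample with nine points and the prescribed sample size $t=\sqrt n$.

We then show that replacing $\sigma^2+\mu^2$ by $2\sigma^2$ makes the bound true for all $n\ge4$ and $2\le t\le n-1$, with no assumption on the angles. The constant 2 is optimal. The proof evaluates one quadratic polynomial at three points. A longer argument recovers the original inequality, again for arbitrary angles, whenever $t\ge3$ and $n>d+7t$.

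## 1 Introduction

Angle-based outlier detection [6] ranks a point by the spread of the directions in which it sees the rest of the data. Pham [7] connected this idea to the L1-depth of Vardi and Zhang [8], which is a function of the mean cosine $\mu$ of the angles at the point. The algorithm SamDepth replaces $\mu$ by the mean cosine $Z$ over $t=\sqrt n$ points drawn without replacement. Its guarantee [7, Theorem 4] is that, if no three data points form an obtuse angle, then

$$\mathbf{Var}[Z]\le(\sigma^2+\mu^2)\left(\frac1{t-1}-\frac1{n-2}\right).\tag{1}$$

The proof sketch splits the variance into three sums, discards one by its sign, and bounds another by the Cauchy–Schwarz inequality.

The estimator $Z$ is a U-statistic of order two. For independent samples, Hoeffding [5] proved the variance bound $2\sigma^2/t$. Ai et al. [1, Corollary 7] recently derived that bound, and its analogue for every order, for sampling without replacement. They use a product inequality proved by induction, and their bound does not vanish when the whole population is sampled.

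Exact finite-population variances are given by the orthogonal decomposition studied by Zhao and Chen [9] and by Bloznelis and Götze [4]. On this route one constructs a linear and a quadratic component, proves that they are orthogonal, computes both variances, and compares the coefficients. For the edge count of a random induced subgraph, Apollonio [2] computes the second moment from inclusion probabilities.

In this work we prove three statements, each from first principles.

- Inequality (1) is false under its stated hypothesis, by a factor that can approach 2 (Lemma 2).
- For $n\ge4$ and $2\le t\le n-1$, it holds on all data with $2\sigma^2$ in place of $\sigma^2+\mu^2$ (Theorem 3).
- For $t\ge3$ and $n>d+7t$, it holds unchanged, with no assumption on the angles (Theorem 4).

The simplification we offer is the proof of Theorem 3. That theorem also follows from the decomposition in [4,9], so we do not claim the inequality itself as new. We know of no earlier refutation of (1) and no earlier version of Theorem 4.

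## 2 Notation and Background

Let $\mathbb S\subseteq\mathbb R^d$ consist of $n\ge4$ points. Fix $\boldsymbol p\in\mathbb S$, and put $P=\mathbb S\setminus\{\boldsymbol p\}$ and $N=|P|=n-1$. With $\boldsymbol u_a=(\boldsymbol p-\boldsymbol a)/\|\boldsymbol p-\boldsymbol a\|$ for $\boldsymbol a\in P$, the angle at $\boldsymbol p$ satisfies $\cos\Theta_{apb}=\langle\boldsymbol u_a,\boldsymbol u_b\rangle$. We write $\mu$ and $\sigma^2$ for the mean and variance of this cosine over a uniformly random pair of distinct points of $P$.

It is convenient to define the estimator for all sample sizes at once.

**Definition 1.** *Let $\boldsymbol a_1,\dots,\boldsymbol a_N$ be a uniformly random ordering of $P$. For $2\le k\le N$, put*

$$Z_k=\binom k2^{-1}\sum_{1\le i<j\le k}\cos\Theta_{a_ipa_j}.$$

*The SamDepth estimator with $t$ samples is $Z=Z_t$.*

Every pair $(\boldsymbol a_i,\boldsymbol a_j)$ with $i\ne j$ is uniform, so $\mathbf E[Z_k]=\mu$. We also record that

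$$\frac1{t-1}-\frac1{n-2}=\frac{N-t}{(t-1)(N-1)}.\tag{2}$$

## 3 The Variance of SamDepth on Arbitrary Data

This section first refutes (1) and then proves a sharp replacement.

### 3.1 A Counterexample

The example realizes a star graph by cosines. The star also appears as an extremal case for induced edge counts in [2].

**Lemma 2.** *For $2\le t<N$, there is a set of $n=N+1$ points without obtuse angles on which the left side of (1) equals the right side multiplied by*

$$2\Big(1-\frac1t\Big)\Big(1-\frac1N\Big),$$

*and both sides are positive. For $n=t^2$, this factor is $7/6$ at $t=3$ and increases to $2$ as $t\to\infty$.*

*Proof.* In $\mathbb R^{N-1}$ take $\boldsymbol p=\boldsymbol 0$, and let $P$ consist of the $N-1$ standard basis vectors and $\boldsymbol w=(1,\dots,1)$. No angle in $\mathbb S$ is obtuse, because $(x-y)(x-z)\ge0$ for all $x,y,z\in\{0,1\}$.

The cosine at $\boldsymbol p$ is $c=1/\sqrt{N-1}$ for pairs containing $\boldsymbol w$, and $0$ for all other pairs. Thus $Z=2c/t$ if $\boldsymbol w$ is sampled, which has probability $t/N$, and $Z=0$ otherwise. Hence

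$$\mathbf{Var}[Z]=\frac{4c^2(N-t)}{tN^2},\qquad \sigma^2+\mu^2=\frac{2c^2}{N},\qquad\mu=\frac{2c}N.$$

The ratio now follows from (2). □

For $n=9$ and $t=3$, the variance is $5/336$, while (1) asserts that it is at most $5/392$.

**Discussion:** When $Z^2$ is expanded over ordered pairs, each product $\cos\Theta_{apb}\cos\Theta_{apb'}$ occurs four times, since the common point can occupy either position in either pair. Carrying out the sketch in [7] with this multiplicity set to one gives exactly (1), which suggests the source of the error. We have not seen the supplementary material of [7], and Lemma 2 does not depend on this diagnosis.

### 3.2 A Sharp Bound from One Quadratic

**Theorem 3.** *For every data set with $n\ge4$ and every $2\le t\le N$,*

$$\mathbf{Var}[Z]\ \le\ \frac{2\sigma^2}{t}\cdot\frac{N-t}{N-2}\ \le\ 2\sigma^2\left(\frac1{t-1}-\frac1{n-2}\right).$$

*Proof.* The second inequality follows from (2), since $(t-1)(N-1)\le t(N-2)$ for $t<N$. The first is an equality for $t=2$ and for $t=N$, so we may assume $N\ge4$.

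Put $X_{ij}=\cos\Theta_{a_ipa_j}-\mu$, $\alpha=\mathbf E[X_{12}X_{13}]$ and $\beta=\mathbf E[X_{12}X_{34}]$. By symmetry, $\mathbf{Var}[Z_k]=\mathbf E[X_{12}(Z_k-\mu)]$. Sorting the pairs by their overlap with $\{1,2\}$ gives

$$\binom k2\mathbf{Var}[Z_k]=f(k),\qquad f(x):=\sigma^2+2(x-2)\alpha+\frac{(x-2)(x-3)}2\,\beta.\tag{3}$$

We have $f(2)=\sigma^2$, and $f(N)=0$ because $Z_N$ is constant. Moreover,

$$f(1)=\sigma^2-2\alpha+\beta=\tfrac14\,\mathbf E\big[(X_{12}-X_{23}+X_{34}-X_{41})^2\big]\ge0.$$

Hence $f(x)=(N-x)g(x)$, where $g$ is affine, $g(1)\ge0$ and $g(2)=\sigma^2/(N-2)$. Therefore

$$g(t)=(t-1)g(2)-(t-2)g(1)\le\frac{(t-1)\sigma^2}{N-2}.$$

Multiplying by $(N-t)/\binom t2$ gives the first inequality. □

**Sharpness:** In Lemma 2 we have $\sigma^2=2c^2(N-2)/N^2$, so the first inequality is attained for every $n$ and $t$. The lemma also shows that the constant 2 in the final bound cannot be lowered. This remains so if we forbid obtuse angles, take $t=\sqrt n$, and enlarge $\sigma^2$ to $\sigma^2+\mu^2$.

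**Discussion:** The overlap count in (3) is Hoeffding's [5], and $f(1)\ge0$ is the analogue of the nonnegativity of his second variance component. The saving comes from reading that component as the value of $f$ at the fictitious sample size 1, and from obtaining the finite-population correction from the root at $N$. The covariances $\alpha$ and $\beta$ are never computed. The proof needs no orthogonal decomposition, inclusion probabilities, induction or Cauchy–Schwarz inequality, and negative cosines need no separate treatment.

## 4 The Original Bound When $n>d+7t$

Theorem 3 already implies (1) whenever $\sigma\le|\mu|$. This section gives a sufficient condition that depends only on $n$, $d$ and $t$. The counterexample has $d=n-2$, and we show that for $t\ge3$ every counterexample must have $d\ge n-7t$. The additional ingredient is the Bhatia–Davis inequality [3], whose one-line proof is included.

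**Theorem 4.** *If $t\ge3$ and $n>d+7t$, then (1) holds, whatever the signs of the cosines.*

*Proof.* Let $H$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $\cos\Theta_{apb}$. Let $r=(N-1)\mu$ be the mean of its row sums and $v$ their variance. Put

$$Q=\operatorname{tr}H^2=N(N-1)(\sigma^2+\mu^2).$$

The hypothesis gives $N-1\ge N-d\ge7t$.

*Step 1: reduction to row sums.* Let $g$ be the affine function from the proof of Theorem 3. By (2) and (3), inequality (1) says that $2(N-1)g(t)\le t(\sigma^2+\mu^2)$.

Omitting one point removes twice its row sum from the sum of all entries of $H$. Hence

$$\mathbf{Var}[Z_{N-1}]=\frac{4v}{(N-1)^2(N-2)^2},\qquad g(N-1)=\frac{2v}{(N-1)(N-2)}.$$

Interpolating $g$ between $2$ and $N-1$ gives

$$2(N-1)g(t)=\frac{2(N-1)(N-1-t)\sigma^2+4(t-2)v}{(N-2)(N-3)}.$$

Substituting $\sigma^2=\frac{Q}{N(N-1)}-\frac{r^2}{(N-1)^2}$, we find that (1) is equivalent to

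$$4v\le\left(1-\frac{2\big((t-1)(N-1)-t\big)}{(t-2)N(N-1)}\right)Q+\frac{2(N-1-t)}{(t-2)(N-1)}\,r^2.$$

Define

$$\varepsilon=\frac{2(t-1)}{7t(t-2)},\qquad\kappa=1-\varepsilon,\qquad\eta=\frac{12}{7(t-2)}.$$

Since $t\ge3$, we have $7t\varepsilon\le4$ and $\kappa\ge3/4$. Since $N-1\ge7t$, the coefficients of $Q$ and $r^2$ above are at least $\kappa$ and $\eta$, respectively. It therefore suffices to prove

$$4v\le\kappa Q+\eta r^2.\tag{4}$$

*Step 2: using the dimension.* The matrix $H+I$ is the Gram matrix of the vectors $\boldsymbol u_a$, so it is positive semidefinite of rank at most $d$. Thus $-1$ is an eigenvalue of $H$ with multiplicity at least $7t$. The largest eigenvalue $\lambda$ of $H$ is nonnegative because $\operatorname{tr}H=0$. Hence

$$Q\ge\lambda^2+7t.\tag{5}$$

The matrix $(\lambda I-H)(H+I)$ is positive semidefinite, since the eigenvalues of $H$ lie in $[-1,\lambda]$. Evaluate its quadratic form at $\boldsymbol e=(1,\dots,1)/\sqrt N$. As $\boldsymbol e^\top H\boldsymbol e=r$ and $\|H\boldsymbol e\|^2=v+r^2$, we obtain $v\le(\lambda-r)(r+1)$. With $y=r+1$, this and $(\kappa\lambda-2y)^2\ge0$ give

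$$4v\le4\lambda y-4y(y-1)\le\kappa\lambda^2+\frac{4\varepsilon}{\kappa}y^2+4y.\tag{6}$$

*Step 3: a discriminant.* By (5) and (6),

$$\kappa Q+\eta r^2-4v\ \ge\ \Big(\eta-\frac{4\varepsilon}\kappa\Big)y^2-2(\eta+2)y+(\eta+7t\kappa).$$

The constant term is positive, so the right side is nonnegative for all real $y$ provided that

$$(\eta+2)^2\le\Big(\eta-\frac{4\varepsilon}\kappa\Big)(\eta+7t\kappa).$$

After expanding, using $\kappa+\varepsilon=1$ and dividing by $\eta$, this condition becomes

$$\frac4\kappa+7t\varepsilon+\frac{4(1+7t\varepsilon)}{\eta}\le7t.$$

The first term is at most $16/3$, the second is at most $4$, and the third equals $7t-28/3$. So the condition holds, and (4) follows. □

**Parameter Setting:** For $t=\lceil\sqrt n\rceil$, the values of $n$ and $d$ listed in [7, Table 1] satisfy $n>d+7t$ for 13 of the 14 data sets. The exception is Mfeat, where $d>n$. Theorem 3 has no restriction on the dimension.

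## 5 Conclusions

The published variance bound for SamDepth fails as stated, even without obtuse angles and with $t=\sqrt n$. Replacing $\sigma^2+\mu^2$ by $2\sigma^2$ repairs it for all $n\ge4$ and $2\le t\le n-1$, with the best possible constant, and three values of one quadratic suffice for the proof. The original inequality remains valid, for arbitrary angles, when $\sigma\le|\mu|$, and also when $t\ge3$ and $n>d+7t$.
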